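# Testing pseudo-monotonicity on ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a bounded linear operator on an infinite dimensional real Hilbert space is pseudo-monotone in the sense of Brezis as soon as its variational inequalities are solvable on every ellipsoid, for every right-hand side. When the space is separable, we determine how far this family of test sets can be reduced. For each operator we find the exact essential eccentricity needed for an unsolvable ellipsoid. We also show that countably many ellipsoids never suffice: the least number is the dominating number for symmetric operators, and the cofinality of the meager ideal for general ones.

**Mathematics Subject Classification.** 47H05, 47J20, 47A53, 03E17.

**Keywords and phrases.** Variational inequality, pseudo-monotone operator, ellipsoid, Fredholm operator.

## 1. Introduction and notation

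Let $X$ be an infinite dimensional real Hilbert space, and let $\mathcal L(X)$ be the algebra of its bounded linear operators. For $A\in\mathcal L(X)$, a nonempty closed convex set $K$ and $f\in X$, the variational inequality $\mathcal V(A,K,f)$ asks for a point $u\in K$ with
$$\langle Au-f,v-u\rangle\ge0\qquad\forall v\in K.$$
We call $A$ *solvable on $K$* if this problem has a solution for every $f\in X$.

Lions and Stampacchia [11] showed that coercive operators are solvable on every $K$. For bounded $K$, Brezis ([5], Thm. 24) extended this to pseudo-monotone operators. For $A\in\mathcal L(X)$, pseudo-monotonicity amounts to
$$x_n\rightharpoonup0\ \Longrightarrow\ \liminf_n\langle Ax_n,x_n\rangle\ge0\tag{1.1}$$
([7], Lem. A.2). Ernst and Théra [7] proved the converse: an operator $A\in\mathcal L(X)$ which is solvable on every bounded $K$ satisfies (1.1). Their unsolvable set lies in a subspace adapted to $A$, carries infinitely many unilateral constraints, and has empty interior.

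We ask how simple, and how few, the sets in this converse can be. By an *ellipsoid* we mean a set
$$E(B)=\{x\in X:\langle Bx,x\rangle\le1\},$$
where $B$ is *positive definite*, that is, bounded, symmetric and coercive. Translating or dilating a set does not affect solvability on it, so centered ellipsoids are enough. Frasca and Villani [8] exhibited an affine variational inequality without solutions on a ball; see [13] for positive results on small balls. Balls alone do not give the converse, since $-I$ is solvable on all of them.

We show that the converse does hold with ellipsoids (Thm. 3.2). Since an ellipsoid has interior points, one can no longer discard the part of $A$ acting outside a convenient subspace. For separable $X$ we obtain three sharp statements.

* All compact perturbations of $A$ are solvable on $E(B)$ if and only if $A+\lambda B$ is Fredholm for every $\lambda>0$ (Thm. 3.1).
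* For each $A$, an explicit inequality decides whether $A$ is solvable on all ellipsoids whose essential condition number is at most a given $\kappa$ (Thm. 3.3). No finite $\kappa$ serves for all operators.
* No countable family of ellipsoids gives the converse, even for symmetric operators. We compute the least possible cardinalities (Thm. 3.4).

In a Hilbert space of dimension $2^{\aleph_0}$, one suitably chosen bounded closed convex set gives the converse (Example A.2). We do not know whether such a set exists in a separable space.

We now fix notation. Except in Theorem 3.2 and Example A.2, **$X$ is separable**. It has an orthonormal basis $\{e_n\}_{n\in\mathbb N^*}$, and $P_n$ is the orthogonal projection onto the span of $e_1,\dots,e_n$, with $P_0=0$.

The normal cone to $E(B)$ at a boundary point $u$ is $\mathbb R_+Bu$. Hence $u$ solves $\mathcal V(A,E(B),f)$ exactly when, for some $\lambda\ge0$,
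$$(A+\lambda B)u=f,\qquad\langle Bu,u\rangle\le1,\qquad\lambda\,(1-\langle Bu,u\rangle)=0.\tag{1.2}$$
For invertible $W\in\mathcal L(X)$, the substitution $u=Wv$ shows that
$$A\text{ is solvable on }E(B)\iff W^*AW\text{ is solvable on }E(W^*BW).\tag{1.3}$$

The *essential minimum modulus* of $T\in\mathcal L(X)$ is
$$m_e(T)=\lim_{n}\ \inf\{\|Tx\|:\|x\|=1,\ P_nx=0\}.$$
It is the least value of $\liminf_n\|Tx_n\|$ over weakly null sequences of unit vectors. It is unchanged by compact perturbations, and it is positive exactly when $T$ has closed range and finite dimensional kernel. The operator $T$ is semi-Fredholm if $m_e(T)>0$ or $m_e(T^*)>0$. These operators form an open set on which the index is locally constant ([10], Chap. IV, Sect. 5), and those of finite index are the Fredholm operators.

If $A$ violates (1.1), there are unit vectors $x_n\rightharpoonup0$ and $c>0$ with $\langle Ax_n,x_n\rangle\le-c$. Then $\|(A+\lambda I)x_n\|^2\le\|A\|^2-2c\lambda+\lambda^2$ for $\lambda>0$, so
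$$A\text{ is not pseudo-monotone}\ \Longrightarrow\ m_e(A+\lambda I)<\lambda\ \text{ for large }\lambda.\tag{1.4}$$

For symmetric $B$, the essential spectrum $\sigma_e(B)$ consists of the reals $t$ for which $B-tI$ is not Fredholm. The *essential condition number* of a positive definite $B$ is
$$\kappa_e(B)=\frac{\max\sigma_e(B)}{\min\sigma_e(B)}\le\|B\|\,\|B^{-1}\|.$$

Finally, we use three classical cardinals (see [3], Chap. 2, and [4]).

* $\mathfrak d$ is the least size of a *dominating* family, that is, a family of maps $\mathbb N\to\mathbb N$ containing a pointwise majorant of every such map.
* $\operatorname{non}(\mathcal M)$ is the least size of a non-meager subset of $\mathbb R$. It has the same value in every nonempty Polish space without isolated points.
* $\operatorname{cof}(\mathcal M)$ is the least size of a family of meager subsets of $\mathbb R$ containing a superset of every meager set.

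All three lie between $\aleph_1$ and $2^{\aleph_0}$, and a theorem of Fremlin states that
$$\operatorname{cof}(\mathcal M)=\max\{\mathfrak d,\operatorname{non}(\mathcal M)\}.\tag{1.5}$$

## 2. Some technical propositions

The first proposition follows the usual treatment of the trust-region problem and of its "hard case" [12]. Its proof does not use separability.

**Proposition 2.1.** *Let $A\in\mathcal L(X)$ and let $B$ be positive definite. Let $\lambda_0$ be the least nonnegative number such that $A+\lambda B$ is invertible for all $\lambda>\lambda_0$. If $\lambda_0=0$, or if $A+\lambda_0B$ is not injective, then $A$ is solvable on $E(B)$. This applies in particular when $A+\lambda B$ is Fredholm for every $\lambda>0$.*

*Proof.* Fix $f$. The curve $u(\lambda)=(A+\lambda B)^{-1}f$ is continuous on $(\lambda_0,\infty)$ and tends to $0$ at infinity. If it meets the boundary of $E(B)$, relation (1.2) gives a solution.

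Otherwise it stays in $E(B)$, and a weak cluster point $u\in E(B)$ as $\lambda\downarrow\lambda_0$ satisfies $(A+\lambda_0B)u=f$. If $\lambda_0=0$, then $u$ is a solution. If $A+\lambda_0B$ has a nonzero kernel, we add to $u$ a kernel vector which brings it to the boundary, and obtain (1.2).

For the last assertion, suppose $\lambda_0>0$. Then $A+\lambda_0B$ is Fredholm and is a limit of invertible operators, so its index is zero. It is not invertible, hence not injective. ∎

We turn to the main construction. As in [7], we use weights decreasing to $1$, but here they decrease in very small steps and stay constant on very long blocks.

Fix a dominating family $\mathcal F$ of cardinality $\mathfrak d$, consisting of strictly increasing maps $\mathbb N\to\mathbb N^*$. Let $L\in\mathbb N^*$ and $p,h\in\mathcal F$. For each $k\ge1$, cut the interval $[1+2^{-k}L,\,1+2^{1-k}L]$ into $p(k)$ equal parts, and list all the endpoints as
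$$1+L=b_0>b_1>b_2>\cdots,\qquad b_j\to1.$$
Put $n_0=0$, $n_j=h(n_{j-1})$, $Q_j=P_{n_j}-P_{n_{j-1}}$, and
$$D(L,p,h)=\sum_{j\ge1}b_jQ_j.$$
Let $\mathcal D$ be the set of these operators. It has at most $\mathfrak d$ elements. Each $D\in\mathcal D$ satisfies $D\ge I$, and $D-I$ is compact.

**Proposition 2.2.** *Let $T\in\mathcal L(X)$, and suppose that $T+\lambda I$ is not Fredholm for some $\lambda>0$. Then there is $D\in\mathcal D$ such that $T$ is not solvable on $E(D)$.*

*Proof.* There is a largest $\lambda$ for which $T+\lambda I$ is not Fredholm. Multiplying $T$ by a positive constant does not affect solvability, so we assume that this value is $1$. Then $T+\mu I$ is Fredholm of index zero for all $\mu>1$. If $T+I$ were semi-Fredholm, it would have index zero and so be Fredholm. Therefore
$$m_e(T^*+I)=0.\tag{2.1}$$

*Step 1: the weights.* Fix an integer $L\ge\max\{64,4\|T\|\}$. For every $k\ge1$ there are $\eta_k>0$ and $\nu_k\in\mathbb N$ such that
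$$\|(T+\mu I)x\|\ge\eta_k\,\mu\,\|x\|\quad\text{whenever }\mu\ge1+2^{-k}L\text{ and }P_{\nu_k}x=0.\tag{2.2}$$
Indeed, for $\mu\ge2\|T\|$ the inequality holds for every $x$, with constant $1/2$. Near each $\mu_0>1$ an inequality of this form holds because $m_e(T+\mu_0I)>0$, and the remaining values of $\mu$ lie in a compact subinterval of $(1,\infty)$. By the choice of $L$ we may take $\eta_1=1/2$ and $\nu_1=0$.

Choose $p\in\mathcal F$ with $p(k)\ge108L^2/\eta_k^2$ for all $k\ge1$. This determines the $b_j$. For $j\ge1$, let $k(j)$ be the integer $k$ with $1+2^{-k}L\le b_j<1+2^{1-k}L$, and set
$$d_j=b_{j-1}-b_j=\frac{2^{-k(j)}L}{p(k(j))}.$$
The sequence $\{d_j\}$ is nonincreasing and summable. We have $k(1)=k(2)=1$, so $b_1>b_2>32$. Each value $k$ is taken by $k(j)$ exactly $p(k)$ times, whence
$$\sum_{j\ge1}\frac{d_j^2}{\eta_{k(j)}^2}=\sum_{k\ge1}\frac{4^{-k}L^2}{p(k)\,\eta_k^2}\le\frac1{324}.\tag{2.3}$$

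*Step 2: the blocks.* For every $n\in\mathbb N$, all sufficiently large integers $m$ have the following properties.

(a) The range of $P_m-P_n$ contains a unit vector $z$ with $\|(T^*+I)z\|\le d_{n+2}$.

(b) There is a diagonal operator $G$ with $P_n\le G\le P_m$ and $\|TG-GT\|\le d_{n+2}$.

(c) $m\ge\nu_{k(i)}$ for $1\le i\le n+3$.

Property (a) follows from (2.1), and (c) is clear. For (b) we use the argument that produces quasicentral approximate units [1]. The finite rank operators $TP_l-P_lT$ are uniformly bounded and tend strongly to $0$ as $l\to\infty$. They therefore tend weakly to $0$ in the Banach space of compact operators, whose dual is the trace class. By Mazur's theorem, some convex combination $G$ of the projections $P_l$, $l\ge n$, satisfies the required estimate.

Choose $h\in\mathcal F$ such that $m=h(n)$ has properties (a)–(c) for every $n$, and let $D=D(L,p,h)$. Apply these properties with $n=n_{j-1}\ge j-1$. For each $j\ge1$ we obtain a unit vector $z_j$ in the range of $Q_j$ and a diagonal operator $G_j$ with $P_{n_{j-1}}\le G_j\le P_{n_j}$, such that
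$$\|(T^*+I)z_j\|\le d_{j+1},\qquad\|TG_j-G_jT\|\le d_{j+1},\qquad n_j\ge\nu_{k(j+2)}.\tag{2.4}$$
Set
$$f=z_1+3\sum_{j\ge1}d_{j+1}z_j.$$
Suppose that $u\in E(D)$ and $\lambda\ge0$ satisfy
$$(T+\lambda D)u=f.\tag{2.5}$$
Note that $\|u\|\le1$. We shall prove that $\lambda\ge1$ and $\langle Du,u\rangle<1$. By (1.2), this shows that $\mathcal V(T,E(D),f)$ has no solution.

*Step 3: $\lambda\ge1$.* Taking the scalar product of (2.5) with $z_j$ gives
$$\langle f,z_j\rangle=\langle u,(T^*+I)z_j\rangle+(\lambda b_j-1)\langle u,z_j\rangle\le d_{j+1}+|\lambda b_j-1|.\tag{2.6}$$
If $\lambda\le1/b_1$, the case $j=1$ yields $1+3d_2\le d_2+1$, which is false. If $1/b_j\le\lambda\le1/b_{j+1}$ for some $j\ge1$, then $0\le\lambda b_j-1\le d_{j+1}$. In this case (2.6) yields $3d_{j+1}\le2d_{j+1}$, which is also false. These intervals cover $[0,1)$, so $\lambda\ge1$.

*Step 4: $\langle Du,u\rangle<1$.* Put $G_0=Q_0=0$ and $\Lambda_j=G_{j+1}-G_{j-1}$ for $j\ge1$. The operator $\Lambda_j$ is diagonal, so it commutes with $D$, and
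$$Q_j\le\Lambda_j\le Q_{j-1}+Q_j+Q_{j+1}.$$
From (2.5) we get
$$(T+\lambda b_jI)\Lambda_ju=\Lambda_jf+(T\Lambda_j-\Lambda_jT)u+\lambda(b_jI-D)\Lambda_ju.\tag{2.7}$$
Let $\varepsilon_j=1$ for $j\le2$ and $\varepsilon_j=0$ otherwise. By (2.4) and the monotonicity of $\{d_j\}$, the three terms on the right have norms at most $\varepsilon_j+6d_j$, $\;2d_j$ and $\lambda d_j$, respectively.

Moreover $P_{\nu_{k(j)}}\Lambda_j=0$. For $j\le2$ this holds because $\nu_1=0$, and for $j\ge3$ because $n_{j-2}\ge\nu_{k(j)}$. Since $\lambda\ge1$, we may apply (2.2) with $k=k(j)$ and $\mu=\lambda b_j$ to the left side of (2.7). After division by $\lambda$,
$$\eta_{k(j)}\,b_j\|Q_ju\|\le\eta_{k(j)}\,b_j\|\Lambda_ju\|\le\varepsilon_j+9d_j.$$
Consequently
$$b_j^{1/2}\|Q_ju\|\le\frac{2\varepsilon_j}{b_j^{1/2}}+\frac{9d_j}{\eta_{k(j)}}.$$
The triangle inequality in $\ell^2$ and (2.3) now give
$$\langle Du,u\rangle^{1/2}\le\Big(\frac8{b_2}\Big)^{1/2}+\frac9{18}<1.\qquad∎$$

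The next proposition provides the positive definite operators to which Proposition 2.2 will be applied. Let $\Sigma_\rho$ be the set of symmetric operators of norm at most $\rho$, with the strong operator topology. It is a Polish space, without isolated points if $\rho>0$.

**Proposition 2.3.** *Let $A\in\mathcal L(X)$, $\lambda>0$ and $0\le\rho<1$ satisfy $m_e(A+\lambda I)\le\rho\lambda$. Then*
$$\mathcal S=\{S\in\Sigma_\rho:\ m_e(A+\lambda(I+S))=0\}$$
*is a dense $G_\delta$ subset of $\Sigma_\rho$. In particular it is nonempty.*

*Proof.* Take unit vectors $x_n\rightharpoonup0$ such that the weakly null vectors $r_n=-\lambda^{-1}(A+\lambda I)x_n$ satisfy $\limsup_n\|r_n\|\le\rho$. Pass to a subsequence, truncate and rescale. This gives mutually orthogonal finite dimensional coordinate subspaces $X_n$ and vectors $x_n',r_n'\in X_n$ with
$$\|x_n'\|=1,\qquad\|r_n'\|\le\rho,\qquad\|x_n'-x_n\|+\|r_n'-r_n\|\to0.$$
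On $X_n$ there is a symmetric operator $S_n$ of norm $\|r_n'\|$ with $S_nx_n'=r_n'$, namely a multiple of a reflection or of the identity. Let $S^0$ be the direct sum of the $S_n$, extended by zero. Then $(A+\lambda(I+S^0))x_n'\to0$, so $S^0\in\mathcal S$.

For any $S\in\Sigma_\rho$, the operators $P_nSP_n+(I-P_n)S^0(I-P_n)$ belong to $\Sigma_\rho$, converge strongly to $S$, and differ from $S^0$ by operators of finite rank. Thus $\mathcal S$ is dense. Finally, $\mathcal S$ is the intersection over $n\ge1$ of the open sets
$$\{S\in\Sigma_\rho:\ \|(A+\lambda(I+S))x\|<1/n\ \text{ for some unit vector }x\text{ with }P_nx=0\}.\qquad∎$$

The last proposition gives two ways of escaping a prescribed family of ellipsoids. Both apply to every countable family.

**Proposition 2.4.** *Let $\mathcal B$ be a family of positive definite operators.*

*(a) If $|\mathcal B|<\mathfrak d$, there is a compact symmetric $C\ge0$ such that $A=-I-C$ is solvable on $E(B)$ for every $B\in\mathcal B$.*

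*(b) If $|\mathcal B|<\operatorname{non}(\mathcal M)$, there is $A\in\mathcal L(X)$, not pseudo-monotone, such that $A+\lambda B$ is Fredholm for all $B\in\mathcal B$ and $\lambda>0$.*

*Proof.* (a) For $B\in\mathcal B$ put $\beta_B=\min\sigma_e(B)$. For each $k\in\mathbb N$, choose $h_B(k)$ so that the range of $P_{h_B(k)}$ contains a unit vector $x_{B,k}$ with
$$\langle Bx_{B,k},x_{B,k}\rangle<\beta_B(1+2^{-k}).$$
The maps $h_B$ do not form a dominating family. Hence some $h:\mathbb N\to\mathbb N$ exceeds each $h_B$ at one point at least. Set
$$C=\sum_{k\ge0}2^{-k}P_{h(k)}.$$

Fix $B$, and take $k$ with $h(k)>h_B(k)$. The positive operator $Z=B^{-1/2}(I+C)B^{-1/2}$ satisfies $\max\sigma_e(Z)=1/\beta_B$. For $v=B^{1/2}x_{B,k}$ we have
$$\langle Zv,v\rangle\ge1+2^{-k}>\|v\|^2/\beta_B.$$
So $\|Z\|$ lies above the essential spectrum and is an eigenvalue of $Z$. As $A+\lambda B=B^{1/2}(\lambda I-Z)B^{1/2}$, Proposition 2.1 applies with $\lambda_0=\|Z\|$.

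(b) Let $\mathcal R$ consist of the operators $(I+\lambda B)^{-1}$ with $B\in\mathcal B$ and $\lambda>0$ rational. They are symmetric contractions, and $|\mathcal R|<\operatorname{non}(\mathcal M)$. For $R\in\mathcal R$ and a nonempty finite sequence $s=(i_1<\dots<i_n)$ in $\mathbb N^*$, put
$$\Phi_R(s)=\Big\{i>i_n:\ \sum_{m\le n}\langle Re_{i_m},e_i\rangle^2>2^{-n}\Big\}.$$
By Bessel's inequality this set has at most $n2^n$ elements. Lemma A.3 provides integers $g(s)>i_n$ such that, for each $R\in\mathcal R$, the relation $g(s)\in\Phi_R(s)$ holds for only finitely many $s$. Define $i_1=1$ and $i_{n+1}=g(i_1,\dots,i_n)$. Then
$$\sum_{m<n}\langle Re_{i_m},e_{i_n}\rangle^2<\infty\qquad\forall R\in\mathcal R.\tag{2.8}$$

Define isometries by $Ue_n=e_{i_{2n-1}}$ and $Ve_n=e_{i_{2n}}$, and set
$$A=I+3VU^*.$$
The weakly null vectors $w_n=Ue_n-Ve_n$ satisfy $\langle Aw_n,w_n\rangle=-1$, so $A$ is not pseudo-monotone.

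Let $B\in\mathcal B$, $\lambda>0$ and $R=(I+\lambda B)^{-1}$. For rational $\lambda$, the operator $U^*RV$ is Hilbert–Schmidt by (2.8) and the symmetry of $R$. By norm continuity in $\lambda$, it is compact for every $\lambda>0$. Hence $N=3RVU^*$ has compact square, and $I-N$ is an inverse of $I+N$ modulo compact operators. It follows that $A+\lambda B=(I+\lambda B)(I+N)$ is Fredholm. ∎

## 3. The main results

We first treat one ellipsoid, up to compact perturbations.

**Theorem 3.1.** *Let $X$ be separable, $A\in\mathcal L(X)$, and $B$ positive definite. The following are equivalent.*

*(i) $A+\lambda B$ is Fredholm for every $\lambda>0$.*

*(ii) $A$ is solvable on $E(B')$ for every positive definite $B'$ such that $B'-B$ is compact.*

*(iii) $A+C$ is solvable on $E(B)$ for every compact $C\in\mathcal L(X)$.*

*If (i) fails, then (ii) fails for some $B'=B^{1/2}DB^{1/2}$ with $D\in\mathcal D$.*

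*Proof.* Condition (i) is preserved by compact perturbations of $A$ and $B$. It therefore implies (ii) and (iii), by Proposition 2.1.

Suppose that (i) fails. Proposition 2.2 applies to $T=B^{-1/2}AB^{-1/2}$, and gives $D\in\mathcal D$ such that $T$ is not solvable on $E(D)$. By (1.3), $A$ is not solvable on $E(B')$, where $B'=B^{1/2}DB^{1/2}$. So (ii) fails.

Next put $W=B^{-1/2}D^{-1/2}B^{1/2}$. Then $W^*B'W=B$, and by (1.3) the operator $W^*AW$ is not solvable on $E(B)$. Since $W-I$ is compact, so is $W^*AW-A$. Thus (iii) fails. ∎

**Theorem 3.2.** *Let $X$ be any infinite dimensional real Hilbert space. An operator $A\in\mathcal L(X)$ is pseudo-monotone if and only if it is solvable on every ellipsoid of $X$.*

*Proof.* Pseudo-monotone operators are solvable on ellipsoids by [5], Theorem 24. Suppose that $A$ is not pseudo-monotone.

If $X$ is separable, (1.4) and Proposition 2.3 give $\lambda>0$ and a positive definite $B=I+S$ such that $A+\lambda B$ is not Fredholm. Theorem 3.1 then gives an ellipsoid on which $A$ is not solvable.

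In general, take a separable closed subspace $H$ which is invariant under $A$ and $A^*$ and contains a sequence violating (1.1). By the separable case, there are an ellipsoid $E(B)$ of $H$ and $f\in H$ such that $\mathcal V(A,E(B),f)$ has no solution.

For some $a>0$, the equation $(A+\lambda B)u=f$ has no solution with $u\in E(B)$ and $0\le\lambda<a$. Otherwise a weak limit would give $u\in E(B)$ with $Au=f$, which solves the variational inequality. Extend $B$ to $\widetilde B=B\oplus MI$ on $H\oplus H^\perp$, with $M>\|A\|/a$.

Suppose that $u+u'\in H\oplus H^\perp$ and $\lambda$ satisfy (1.2) for $\widetilde B$. Then $u\in E(B)$ and $(A+\lambda B)u=f$, so $\lambda\ge a$. The equation $(A+\lambda MI)u'=0$ now forces $u'=0$. Hence $u$ solves $\mathcal V(A,E(B),f)$, a contradiction. ∎

We next determine how eccentric the ellipsoid must be. Condition (i) below is an analogue, modulo compact operators, of conditions on operator angles [9], such as the small angle condition of feedback theory [6].

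**Theorem 3.3.** *Let $X$ be separable, $A\in\mathcal L(X)$ and $1\le\kappa<\infty$. The following are equivalent.*

*(i) $m_e(A+\lambda I)>\dfrac{\kappa-1}{\kappa+1}\,\lambda$ for every $\lambda>0$.*

*(ii) $A$ is solvable on every ellipsoid $E(B)$ with $\kappa_e(B)\le\kappa$.*

*(iii) Every compact perturbation of $A$ is solvable on every ellipsoid $E(B)$ with $\|B\|\,\|B^{-1}\|\le\kappa$.*

*Proof.* Write $\rho=(\kappa-1)/(\kappa+1)$. Assume (i), let $\kappa_e(B)\le\kappa$, and let $t$ be the mean of $\min\sigma_e(B)$ and $\max\sigma_e(B)$. By the spectral theorem, $B-tI$ is the sum of a compact operator and an operator of norm at most $\rho t$. Thus
$$m_e(A+\lambda B)\ge m_e(A+\lambda tI)-\rho\lambda t>0\qquad\forall\lambda>0.$$
These semi-Fredholm operators are invertible for large $\lambda$. They therefore all have index zero, and are Fredholm. Theorem 3.1 gives (ii) and (iii).

If (i) fails, Proposition 2.3 gives $\lambda>0$ and $B=I+S$, with $S\in\Sigma_\rho$, such that $A+\lambda B$ is not Fredholm. Here $\|B\|\,\|B^{-1}\|\le(1+\rho)/(1-\rho)=\kappa$. Compact perturbations of $B$ do not change $\kappa_e(B)$, so Theorem 3.1 shows that (ii) and (iii) both fail. ∎

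For example, let $J$ be orthogonal and skew-symmetric, and let $A=-(\cos\theta)I+(\sin\theta)J$ with $0\le\theta<\pi/2$. This operator is not pseudo-monotone, and $m_e(A+\lambda I)^2=\lambda^2-2\lambda\cos\theta+1$. The minimum of $m_e(A+\lambda I)/\lambda$ is therefore $\sin\theta$. The least essential condition number of an ellipsoid on which $A$ is not solvable is
$$\frac{1+\sin\theta}{1-\sin\theta},$$
and this takes every value in $[1,\infty)$.

We now count the ellipsoids needed in Theorem 3.2. Let $\mathcal A\subset\mathcal L(X)$. A family $\mathcal E$ of ellipsoids is a *test family* for $\mathcal A$ if every $A\in\mathcal A$ which is solvable on all members of $\mathcal E$ is pseudo-monotone. It is a *stable test family* if this conclusion holds whenever all compact perturbations of $A$ are solvable on all members of $\mathcal E$. Every test family is a stable test family.

**Theorem 3.4.** *Let $X$ be separable. The least cardinalities of these families are as follows.*

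| | symmetric operators | all of $\mathcal L(X)$ |
|---|---|---|
| test family | $\mathfrak d$ | $\operatorname{cof}(\mathcal M)$ |
| stable test family | $1$ (the unit ball) | $\operatorname{non}(\mathcal M)$ |

*Proof.* Let $A$ be symmetric and not pseudo-monotone. Then $\sigma_e(A)$ contains a negative number. Otherwise $A$ would be the sum of a nonnegative operator and a compact one, and would satisfy (1.1). By Theorem 3.1 with $B=I$, the unit ball is a stable test family for symmetric operators. By Proposition 2.2, $\{E(D):D\in\mathcal D\}$ is a test family for them. By Proposition 2.4(a), no test family has fewer than $\mathfrak d$ members. This proves the first column.

For each rational $\rho\in(0,1)$, choose a non-meager subset of $\Sigma_\rho$ of size $\operatorname{non}(\mathcal M)$. Let $\mathcal B$ consist of the operators $I+S$, with $S$ in one of these subsets. Let $A\in\mathcal L(X)$ fail to be pseudo-monotone. By (1.4), Proposition 2.3 applies for some $\lambda>0$ and some rational $\rho\in(0,1)$. A dense $G_\delta$ set meets every non-meager set, so $A+\lambda B$ is not Fredholm for some $B\in\mathcal B$.

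Theorem 3.1 now shows that $\{E(B):B\in\mathcal B\}$ is a stable test family for $\mathcal L(X)$, and that
$$\{E(B^{1/2}DB^{1/2}):\ B\in\mathcal B,\ D\in\mathcal D\}$$
is a test family. Their sizes are at most $\operatorname{non}(\mathcal M)$ and $\max\{\mathfrak d,\operatorname{non}(\mathcal M)\}$, respectively.

Conversely, by Proposition 2.4(b) and Theorem 3.1, a stable test family for $\mathcal L(X)$ has at least $\operatorname{non}(\mathcal M)$ members. A test family for $\mathcal L(X)$ has at least that many, and also at least $\mathfrak d$ by the first column. We conclude by (1.5). ∎

Each of the inequalities $\mathfrak d<\operatorname{cof}(\mathcal M)$ and $\operatorname{cof}(\mathcal M)<2^{\aleph_0}$ is independent of ZFC [4]. So the usual axioms do not decide whether nonsymmetric operators require more ellipsoids than symmetric ones, nor whether fewer than continuum many suffice.

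Ernst and Théra deduced from their theorem that solvability on all bounded closed convex sets passes to the adjoint ([7], Cor. 3.2). Condition (i) of Theorem 3.1 is unchanged when $A$ is replaced by $A^*$, which gives a finer statement.

**Corollary 3.5.** *Let $X$ be separable and $1\le\kappa<\infty$. An operator $A\in\mathcal L(X)$ is solvable on all ellipsoids $E(B)$ with $\kappa_e(B)\le\kappa$ if and only if $A^*$ is.*

## A. Appendix

Our first example shows that, on a single ellipsoid, solvability does not pass to the adjoint. It also shows that the compact perturbations cannot be omitted from Theorem 3.1.

**Example A.1.** *Let $Se_n=e_{n+1}$ be the shift. Then $S^*$ is solvable on the unit ball, but $S$ is not.*

For $0\le\lambda<1$, the vector $y_\lambda=\sum_{n\ge1}(-\lambda)^{n-1}e_n$ lies in the kernel of $S^*+\lambda I$.

Take $f=(e_1+e_2)/2$, and suppose that $(S+\lambda I)u=f$ with $\lambda\ge0$. For $\lambda<1$ we have $\langle f,y_\lambda\rangle\ne0$, so necessarily $\lambda\ge1$. The equation reads
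$$(I+S)(u-e_1/2)=-(\lambda-1)u.$$
Since $I+S$ is monotone and injective, this gives $\|u\|\le1/2$. So (1.2) cannot hold, and $S$ is not solvable on the ball.

Now suppose that $\mathcal V(S^*,E(I),f)$ has no solution for some $f$. As in Proposition 2.1, the vectors $v_\mu=(S^*+\mu I)^{-1}f$ satisfy $\|v_\mu\|<1$ for all $\mu>1$. Put $\lambda=1/\mu$. The identity
$$(S^*+\lambda I)(S+\lambda I)=(I+\lambda S^*)(I+\lambda S)$$
shows that $u=\mu(S+\lambda I)(I+\lambda S)^{-1}v_\mu$ satisfies $(S^*+\lambda I)u=f$ and $\|u\|=\mu\|v_\mu\|$. If $\|u\|\le1$, adding a multiple of $y_\lambda$ would give a solution of norm one. Hence $1/\mu<\|v_\mu\|<1$.

Let $v$ be a weak cluster point of $v_\mu$ as $\mu\downarrow1$. Then $(S^*+I)v=f$ and $\|v\|\le1$. We have $(S^*+I)(v_\mu-v)=-(\mu-1)v_\mu$, so the monotonicity of $S^*+I$ gives $\|v_\mu\|\le\|v\|$ for every $\mu>1$. Thus $\|v\|=1$ and $v$ is a solution, a contradiction.

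The second example shows that, in a large space, one general convex set can do what no sequence of ellipsoids can.

**Example A.2.** *Let $X$ have Hilbert dimension $2^{\aleph_0}$. There is a bounded closed convex set $K\subset X$ such that $A\in\mathcal L(X)$ is solvable on $K$ if and only if it is pseudo-monotone. No countable family of ellipsoids of $X$ is a test family for the symmetric operators.*

List the nonempty separable closed convex subsets of the ball of radius $1/2$ as $K_\alpha$, $\alpha<2^{\aleph_0}$. Each of them is orthogonal to all but countably many vectors of a fixed orthonormal basis. By transfinite recursion, choose distinct basis vectors $g_\alpha\perp K_\alpha$. Let $K$ be the closed convex hull of the union of the sets $F_\alpha=g_\alpha+K_\alpha$. Then
$$\operatorname{dist}(v,F_\alpha)\le6\,(1-\langle v,g_\alpha\rangle)\qquad\forall v\in K.\tag{A.1}$$
Indeed, both sides vanish on $F_\alpha$. On any other $F_\beta$, the left side is at most $3$ and the right side is at least $3$. The inequality extends to $K$ by convexity and continuity.

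Pseudo-monotone operators are solvable on $K$ by Brezis's theorem. Suppose that $A$ is not pseudo-monotone. The proof of Theorem 3.2 gives a separable bounded closed convex set on which $A$ is not solvable. After scaling, $\mathcal V(A,K_\alpha,f_0)$ has no solution for some $\alpha$ and $f_0$. Put
$$f=f_0+Ag_\alpha+Mg_\alpha,\qquad M>6\,(3\|A\|+\|f_0\|).$$
Suppose that $u$ solves $\mathcal V(A,K,f)$, and let $v$ be its projection onto $F_\alpha$. By (A.1),
$$0\le\langle Au-f,v-u\rangle\le(3\|A\|+\|f_0\|-M/6)\,\|v-u\|.$$
So $u\in F_\alpha$, and $u-g_\alpha$ solves $\mathcal V(A,K_\alpha,f_0)$, a contradiction.

Finally, given countably many positive definite operators, take an infinite dimensional separable closed subspace $H$ invariant under all of them. Let $A$ be the operator of Proposition 2.4(a) on $H$, and the identity on $H^\perp$. Then $A$ is symmetric and not pseudo-monotone, and Proposition 2.1 applies to each of the given ellipsoids as before.

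We close with the standard combinatorial lemma used in Proposition 2.4. It rests on the following theorem of Bartoszyński, which builds on work of Miller ([2]; [3], Sect. 2.4): *for every family of fewer than $\operatorname{non}(\mathcal M)$ maps $\mathbb N\to\mathbb N$, there is a map which agrees with each of them at only finitely many points.* For countable families this is a diagonal argument.

**Lemma A.3.** *Let $\Omega$ be a countably infinite set. For each $s\in\Omega$, let $Y_s$ be a countably infinite set and let $w(s)\in\mathbb N^*$. Consider fewer than $\operatorname{non}(\mathcal M)$ maps $\Phi$, each assigning to every $s$ a subset $\Phi(s)\subset Y_s$ with at most $w(s)$ elements. Then one can choose $g(s)\in Y_s$ so that, for each $\Phi$, the set $\{s:g(s)\in\Phi(s)\}$ is finite.*

*Proof.* Identify $Y_s$ with $\mathbb N^{w(s)}$, and let $\Omega'=\{(s,k):s\in\Omega,\ 1\le k\le w(s)\}$. Given $\Phi$ and $s$, choose a list $y^1,\dots,y^{w(s)}$ in $Y_s$ which includes all elements of $\Phi(s)$. Let $\varphi_\Phi(s,k)$ be the $k$-th coordinate of $y^k$.

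By the theorem just quoted, some $\psi:\Omega'\to\mathbb N$ agrees with each $\varphi_\Phi$ at only finitely many points. Put $g(s)=(\psi(s,k))_{k\le w(s)}$. If $g(s)\in\Phi(s)$, then $\psi(s,k)=\varphi_\Phi(s,k)$ for some $k$. This happens for only finitely many $s$. ∎
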